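# Critical Bandwidths for the Agreement of Most Informative and Principal Components in Normal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jing, Lei, and Xia (2014) showed that, in a fixed sample, the estimated most informative components tend to the principal components as the bandwidth $b$ tends to infinity. We determine how much smoothing is needed, for the kernels $(1-u^2)_+^a$ with $a\ge1$, a fixed dimension, and a nonsingular covariance matrix with simple leading eigenvalues. In a fixed sample the two directions differ by $O(b^{-2})$, and this order is attained. In normal samples the bandwidth may tend to zero. For $b$ proportional to $n^{-\tau}$ there is an explicit critical exponent $\tau^*$. If $0<\tau<\tau^*$, all the leading components agree with the sample principal components up to $o_p(n^{-1/2})$, and we find the exact exponent of the difference for the first one. If $\tau^*<\tau<2/5$, the first component is not even root-$n$ consistent. The critical exponent is $3/10$ for the Epanechnikov kernel, $1/3$ for the biweight and $5/16$ for the triweight.

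*Key words and phrases:* Bandwidth, dimension reduction, local linear smoothing, most informative component, principal component analysis, sparse design.

## 1. Introduction

Most informative component analysis, introduced by Jing, Lei, and Xia (2014, JLX hereafter), is a nonlinear version of principal component analysis (PCA). Each most informative component (MIC) is the linear combination of the variables from which the current residuals are best predicted by a local linear smoother. Theorem 1 of JLX ties the method to PCA: with the sample held fixed, the $d$th estimated MIC tends to the $d$th sample principal component (PC) as the bandwidth $b\to\infty$.

That theorem gives no rate, and it does not reach the bandwidths used in practice, which are of order $n^{-1/5}$. For normal data the population MICs are the PCs, by Proposition 3 of JLX. One would like to know whether anything is lost by searching such data for nonlinearity with a small bandwidth. The asymptotic result in Remark 1 of JLX treats only the first component, and its matrices vanish for normal data.

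We first expand the estimator for a fixed sample, which gives the rate $b^{-2}$. Our main results are for normal samples and $b\to0$. Above a critical bandwidth, each leading MIC is equivalent to the corresponding PC at the root-$n$ scale. In a range of bandwidths just below it, the first MIC loses root-$n$ consistency. The critical bandwidth depends on how the kernel vanishes at the ends of its support, and the dependence is not monotone in the smoothness of the kernel. The results concern the global minimizers defined by JLX, with no trimming, ridging or sample splitting.

## 2. Definition of the Estimators

Let $\mathbf X$ be the $n\times p$ matrix with rows $X_1^\top,\dots,X_n^\top$, where $p\ge2$. Denote the sample covariance matrix, with divisor $n$, by $\hat\Sigma$. Its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and its unit eigenvectors are $\hat\theta_1,\dots,\hat\theta_p$. Matrix norms are Frobenius norms. Throughout,
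$$K(u)=(1-u^2)_+^a,\qquad a\ge1 .$$
The normalizing constant of $K$ plays no role.

For $z\in\mathbb R^n$ put $u_{ji}=(z_i-z_j)/b$ and $s_{lj}=\sum_iK(u_{ji})u_{ji}^l$. The local linear smoother $S(z)$ has entries
$$S_{ji}=\frac{K(u_{ji})(s_{2j}-s_{1j}u_{ji})}{s_{0j}s_{2j}-s_{1j}^2}.\tag{2.1}$$
Since $u_{jj}=0$, the Cauchy–Schwarz inequality shows that the denominator is at least $s_{2j}$. If $s_{2j}=0$, we take the fitted value to be the observed one.

Write $M(z)=I-S(z)$, so that $M(z)\mathbf 1=M(z)z=0$. Starting from $R_0=\mathbf X$, the estimators of JLX are
$$\hat\beta_d\in\arg\min_{\|\beta\|=1}\|M(\mathbf X\beta)R_{d-1}\|^2,\qquad R_d=M(\mathbf X\hat\beta_d)R_{d-1}.\tag{2.2}$$
The criterion is lower semicontinuous, so minimizers exist. Our results hold for any choice of them, with signs taken so that $\hat\beta_d^\top\hat\theta_d\ge0$.

## 3. Connection with Other Approaches

Other nonlinear methods also reduce to PCA. The auto-associative algorithm of Girard and Iovleff (2011) does so when its regression step is linear and its index is the projected variance. Tian, Wu, and Feng (2025) showed that their first-order estimator of a latent space coincides with PCA for normal data. Alvarez (2026) proved that Gaussian kernel PCA tends to linear PCA as its bandwidth grows, and Moriyama (2026) studied kernel regression in multi-index models with diverging bandwidths. None of these papers treats (2.2).

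Each step of (2.2) is a single-index fit, for which the classical kernel theory is in Hall (1989) and Härdle, Hall, and Ichimura (1993). In that literature regions of low density are usually excluded, or the smoother is protected against them. For example, Xu et al. (2026) analyzed a residual likelihood with a normal design and a ridged Nadaraya–Watson smoother. Their remainder at the root-$n$ scale contains the factor $n^{-1/2}b^{-3/2}$. This might suggest the critical bandwidth $n^{-1/3}$ for (2.2). We show that, among our kernels, this is correct only for $a=2$.

The instability of local linear fits on sparse or clustered designs was identified by Seifert and Gasser (1996). They showed that the unconditional variance can be infinite for compactly supported kernels. In (2.2) the smoother is evaluated only at data points, where the fitted values remain controlled. The instability appears instead in the derivative with respect to $\beta$. We know of no earlier rate for $\hat\beta_d-\hat\theta_d$, and of no earlier kernel-dependent threshold of the kind found below.

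## 4. Large Bandwidths and a Fixed Sample

Let $\xi_k\in\mathbb R^n$ be the centered scores of the $k$th PC, and let $\hat\mu_{jkl}=n^{-1}\sum_i\xi_{ij}\xi_{ik}\xi_{il}$.

**Theorem 1.** *Suppose $\hat\Sigma$ is nonsingular and $\hat\lambda_1,\dots,\hat\lambda_d$ are simple. As $b\to\infty$,*
$$\hat\beta_d=\hat\theta_d+ab^{-2}\delta_d+O(b^{-4}),$$
*where $\hat\theta_d^\top\delta_d=0$ and, for $k>d$,*
$$\hat\lambda_k(\hat\lambda_d-\hat\lambda_k)\,\hat\theta_k^\top\delta_d=8\sum_{l>d}\hat\mu_{ddl}\hat\mu_{dkl}-\frac{4\hat\lambda_k}{\hat\lambda_d}\hat\mu_{ddd}\hat\mu_{ddk}-2(\hat\lambda_d+\hat\lambda_k)\sum_{j<d}\frac{\hat\mu_{jjd}\hat\mu_{jjk}}{\hat\lambda_j}.\tag{4.1}$$
*For fixed $p$ and $a$, the remainder is uniform over samples of all sizes whose diameter is bounded, and for which $\hat\lambda_p$ and the gaps around $\hat\lambda_1,\dots,\hat\lambda_d$ are bounded away from zero.*

**Example 1.** For the points $(6,1)$, $(-2,-5)$ and $(-4,4)$, the PCs are the coordinate axes and (4.1) gives $\delta_1=(0,-8640/49)^\top$. Thus the order $b^{-2}$ is attained.

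**Remark 1.** Suppose the sample is drawn from a bounded distribution whose covariance matrix has distinct positive eigenvalues, and that the population version of $\delta_1$ is not zero. By the uniformity in Theorem 1, a sequence $b\to\infty$ gives $\sqrt n(\hat\beta_1-\hat\theta_1)\to0$ in probability if and only if $b/n^{1/4}\to\infty$.

## 5. Small Bandwidths and Normal Samples

Far less smoothing is needed under the following assumption.

(N) The $X_i$ are independent $N(\mu,\Sigma)$ vectors of fixed dimension $p\ge2$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ with eigenvectors $\theta_1,\dots,\theta_p$. The bandwidth is $b=c_0n^{-\tau}$ for constants $c_0,\tau>0$.

The variables may be used as they are, or divided by their sample standard deviations. In the second case $\Sigma$ and $\hat\Sigma$ denote correlation matrices. Define
$$\gamma=1+\frac{\max(a,2)}{a+2},\qquad \tau^*=\frac1{2\gamma}\in\Big(\frac14,\frac13\Big].$$

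**Theorem 2.** *Suppose* (N) *holds, $\lambda_1,\dots,\lambda_d$ are simple, and $0<\tau<\tau^*$. For every $\epsilon>0$,*
$$\|\hat\beta_d-\hat\theta_d\|=O_p\{n^{\epsilon}(n^{-1}b^{-\gamma}+n^{-1/2}b^2)\},$$
*and the second term can be omitted when $d=1$. In particular, $\sqrt n(\hat\beta_d-\hat\theta_d)\to0$ in probability.*

Neither $\gamma$ nor $\tau^*$ can be improved.

**Theorem 3.** *Suppose* (N) *holds and $\lambda_1$ is simple.*

(a) *If $0<\tau<\tau^*$, then $\log\|\hat\beta_1-\hat\theta_1\|/\log n\to\gamma\tau-1$ in probability.*

(b) *If $\tau^*<\tau<2/5$, then $P(\|\hat\beta_1-\hat\theta_1\|\le n^{-1/2+\delta})\to0$ for some $\delta>0$. Hence $\hat\beta_1$ is not root-$n$ consistent for $\pm\theta_1$.*

Table 1. The exponents for three common kernels.

| Kernel | $a$ | $\gamma$ | Critical bandwidth | Size of $\hat\beta_1-\hat\theta_1$ at $\tau=1/5$ |
|---|---|---|---|---|
| Epanechnikov | 1 | 5/3 | $n^{-3/10}$ | $n^{-2/3+o_p(1)}$ |
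| Biweight | 2 | 3/2 | $n^{-1/3}$ | $n^{-7/10+o_p(1)}$ |
| Triweight | 3 | 8/5 | $n^{-5/16}$ | $n^{-17/25+o_p(1)}$ |

Under the conditions of Theorem 2, the first $d$ MICs have the same joint limiting distribution as the first $d$ sample PCs. For unstandardized data, with $\hat\theta_d^\top\theta_d\ge0$, the limit law of Anderson (1963) for $\hat\theta_d$ therefore gives
$$\sqrt n(\hat\beta_d-\theta_d)\to N\Big(0,\sum_{k\ne d}\frac{\lambda_d\lambda_k}{(\lambda_d-\lambda_k)^2}\theta_k\theta_k^\top\Big)$$
in distribution. JLX recommend a large bandwidth, for efficiency, once a component is found to be linear. Since $\tau^*>1/5$, for normal data this brings no first-order gain over their rule of thumb.

**Remark 2.** The exponent has an informal explanation. About $1/b$ windows in the tails contain only a few points. Suppose one contains two points at distance $Ab$ and a third at distance $Bb$ from its edge. The fit changes abruptly when $A^2$ is comparable with the weight $B^a$, and its derivative in $\beta$ is then of order $1/\{b\min(A,B)\}$. This derivative has tail index $\alpha=1+\min(a/2,2/a)$. A sum of $1/b$ such terms has order $b^{-1-1/\alpha}=b^{-\gamma}$.

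## 6. Conclusion

For normal data and the kernels considered here, MICs agree with PCs at the root-$n$ scale even with vanishing bandwidths, down to a critical power of $n$. Within this family of kernels, the biweight allows the smallest bandwidths.

Our rates ignore factors $n^{o(1)}$, and the lower bounds concern the first component. We have not treated $\tau=0$, $\tau=\tau^*$ or $\tau\ge2/5$. Other elliptical distributions and growing dimension also remain open.

## Appendix: Notation and Proofs

Below, $c$ and $C$ are positive constants, $\mathbf X_c$ is the centered data matrix, and $H(z)$ is the projection on the span of $\mathbf 1$ and $z$. If $Q=n^{-1}\mathbf X_c^\top R$, then
$$n^{-1}\|\{I-H(\mathbf X\beta)\}R\|^2=\text{const}-\Phi(\beta,Q),\qquad \Phi(\beta,Q)=\frac{\|Q^\top\beta\|^2}{\beta^\top\hat\Sigma\beta}.\tag{A.1}$$
Put $Q_d=n^{-1}\mathbf X_c^\top R_d$ and $Q_d^0=\sum_{k>d}\hat\lambda_k\hat\theta_k\hat\theta_k^\top$. For a unit vector $\beta$ with coordinates $\beta_k=\hat\theta_k^\top\beta$ and $\beta_d\ge0$,
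$$\Phi(\hat\theta_d,Q^0_{d-1})-\Phi(\beta,Q^0_{d-1})=\frac{\sum_{k<d}\hat\lambda_d\hat\lambda_k\beta_k^2+\sum_{k>d}\hat\lambda_k(\hat\lambda_d-\hat\lambda_k)\beta_k^2}{\beta^\top\hat\Sigma\beta}\asymp\|\beta-\hat\theta_d\|^2.\tag{A.2}$$

**Proof of Theorem 1.** Center the data and let $\varepsilon=a/b^2$. Near $\varepsilon=0$, each $nS_{ji}(\mathbf X\beta)$ is smooth in $(\beta,\varepsilon)$, with derivative bounds that have the stated uniformity, and $S=H$ at $\varepsilon=0$. By (A.2), the implicit function theorem and induction on $d$, the minimizer $\hat\beta_d$ is a smooth function of $\varepsilon$ that equals $\hat\theta_d$ at zero. This gives the expansion, and $\|\hat\beta_d\|=1$ gives $\hat\theta_d^\top\delta_d=0$.

To obtain (4.1), write $\langle x,y\rangle=x^\top y/n$, $z=\mathbf X\beta$, $\sigma^2=\langle z,z\rangle$ and $e=(I-H)y$. The weights at $z_j$ are $1-\varepsilon(z_i-z_j)^2+O(\varepsilon^2)$. With powers taken entrywise, the normal equations give
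$$Sy=Hy-\varepsilon\big[\langle z^2,e\rangle\mathbf 1+\sigma^{-2}\{\langle z^3,e\rangle z-2\langle z^2,e\rangle z^2\}\big]+O(\varepsilon^2).\tag{A.3}$$
Up to a smooth term of order $\varepsilon^2$, $\hat\beta_d$ therefore maximizes $\Phi(\beta,Q_{d-1})+4\varepsilon J(\beta)$, where
$$J(\beta)=\sigma^{-2}\sum_{l\ge d}\langle(I-H)z^2,\xi_l\rangle^2 .$$
At $\hat\theta_d$, for $k>d$,
$$\frac{\partial J}{\partial\beta_k}=\frac2{\hat\lambda_d}\Big(2\sum_{l>d}\hat\mu_{ddl}\hat\mu_{dkl}-\frac{\hat\lambda_k}{\hat\lambda_d}\hat\mu_{ddd}\hat\mu_{ddk}\Big).$$

For $j<d$, the symmetric matrix $I-H(\xi_j)$ fixes $\xi_d$ and $\xi_k$, and $\langle\xi_k,H(\mathbf X\hat\beta_j)\xi_d\rangle=O(\varepsilon^2)$. By (A.3), the $(k,d)$ and $(d,k)$ entries of $Q_{d-1}$ in the eigenbasis both equal $\varepsilon q+O(\varepsilon^2)$, where $q=-2\sum_{j<d}\hat\mu_{jjd}\hat\mu_{jjk}/\hat\lambda_j$. The first-order condition is thus
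$$\frac2{\hat\lambda_d}\big\{(\hat\lambda_d+\hat\lambda_k)q-\hat\lambda_k(\hat\lambda_d-\hat\lambda_k)\hat\theta_k^\top\delta_d\big\}+4\frac{\partial J}{\partial\beta_k}=0,$$
which is (4.1). ∎

**Notation for normal samples.** From now on (N) holds with $0<\tau<2/5$. Following Erdős, Knowles, and Yau (2013), write $U\prec U'$, or $U=O_\prec(U')$, if $P(|U|>n^\epsilon U')=O(n^{-D})$ for all $\epsilon,D>0$, uniformly in deterministic parameters. Polynomially many such bounds hold simultaneously. Events of probability $O(n^{-D})$ for every $D$ are ignored.

Up to a shift, $\mathbf X=\mathbf GL_n$, where $\mathbf G$ has independent $N(0,I_p)$ rows $G_i$. The matrix $L_n$ is a smooth function of the sample covariance matrix $\hat\Omega$ of $\mathbf G$, and is constant for unstandardized data. At $\hat\Omega=I$ it equals $L=\mathrm{diag}(\lambda_k^{1/2})(\theta_1,\dots,\theta_p)^\top$. We have $\|\hat\Omega-I\|\prec n^{-1/2}$, and may assume $\max_i\|G_i\|\le\log n$.

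For $v$ in a fixed annulus $c\le\|v\|\le C$, put
$$z=\mathbf Gv,\quad M_v=M(z),\quad H_v=H(z),\quad P_v=I-vv^\top/\|v\|^2,\quad E_v=\mathbf GP_v.$$
Then $E_v$ is independent of $z$. Let $f$ be the density of $z_1$. For integers $|k|\le Cb^{-1}\log n$, set
$$I_k=[(k-3)b,(k+3)b],\qquad m_k=1+nbf(kb).$$
The density varies by a factor $1+o(1)$ over neighboring $I_k$, and $\sum_km_k\le Cn$. Call $k$ *dense* if $m_k\ge\log^2n$, and *sparse* otherwise.

Bernstein's inequality on fine grids shows, simultaneously in $v$ and $k$, that $I_k$ contains at most $C(m_k+\log^2n)$ of the $z_i$. If $k$ is dense, each subinterval of length $b/8$ contains at least $cm_k$ of them. With $\psi_l(u)=K(u)u^l$ and $s_l(t)=\sum_i\psi_l\{(z_i-t)/b\}$, it follows that
$$s_2(t)\ge cm_k,\qquad s_0(t)s_2(t)-s_1^2(t)\ge cm_k^2\qquad(k\text{ dense},\ |t-kb|\le b).\tag{A.4}$$

The proofs use a regularized smoother as an auxiliary device. Put $\kappa=\max(1/2,1/a)$ and $\alpha=1/(2\kappa)+1/(a\kappa)$. Then $\min(2\kappa,a\kappa)=1$, $1<\alpha\le2$ and $\gamma=1+1/\alpha$. Define
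$$\rho_j=\min\Big[1,\ s_{2j}+\min_{i,l}\max\big\{|u_{ji}|^{2\kappa},\ \mathrm{dist}(u_{jl},\{-1,0,1\})^{a\kappa}\big\}\Big],$$
where $i,l,j$ are distinct. For a level $\rho_0\in[n^{-1},1/2]$, let $\tilde M$ be $M$ with row $j$ multiplied by $\min(1,\rho_j/\rho_0)$. It still annihilates $\mathbf 1$ and $z$. Put
$$\tilde S=I-\tilde M,\qquad \Upsilon=1+\rho_0^\alpha/b,\qquad \Gamma=\Upsilon^{1/2}/(b\rho_0)\ge b^{-3/2}.$$

**Lemma 1.** *Let $n_j=\#\{l:|u_{jl}|\le2\}$. For every $z$, $|M_{ji}|\le Cn_j$. The entry $\tilde M_{ji}$ is a Lipschitz function of $(u_{jl})_l$ that involves only the points with $|u_{jl}|<2$. Its gradient is almost everywhere at most $Cn_j^C/\max(\rho_j,\rho_0)$.*

**Proof.** Drop the index $j$, and let $\lesssim$ hide powers of $n_j$. If $s_2>0$, put $q_{il}=\psi_1(u_i)\psi_1(u_l)/s_2$. Then $|q_{il}|\le1$ and
$$S_{ji}=\frac{K(u_i)-\sum_lq_{il}}{s_0-\sum_{i',l}q_{i'l}},$$
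with denominator at least 1. This proves the first claim.

If at most one other point has $|u_l|<1$, the row of $M$ is zero. Otherwise we show that $\|\nabla q_{il}\|\lesssim1/\rho$. This is clear when $s_2\ge1$, so let $0<s_2<1$.

Let $A$ be the largest $|u_l|$ not exceeding $1/2$. Let $B$ be the largest $1-|u_l|$ with $1/2<|u_l|<1$, or zero if there is none. Then
$$A^2+B^a\lesssim s_2\lesssim A^2+B^a,\qquad|\psi_1(u_l)|\lesssim A+s_2,\qquad\|\nabla s_2\|\lesssim A+B^{a-1}1(B>0).$$
Hence
$$\|\nabla q_{il}\|\lesssim1+A/s_2+A^2B^{a-1}1(B>0)/s_2^2 .$$
There are three cases.

- If $A=0$, the right side is 1.
- If $A>0=B$, it is $\lesssim1/A$, while $\rho\le s_2+A\lesssim A$.
- If $A,B>0$, it is $\lesssim s_2^{-\kappa}$, while $\rho\le s_2+A^{2\kappa}+B^{a\kappa}\lesssim s_2^\kappa$.

Since $\|\nabla\rho\|\lesssim1$, the gradient bound follows on $\{s_2>0\}$, where $\tilde M_{ji}$ is locally Lipschitz.

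The row vanishes on $\{s_2=0\}$, so it remains to check continuity there. If $\rho=0$, use the boundedness of $M$. If $\rho>0$ and another point has $u_l=0$, then no further point has $|u_l|\le1$, and the row vanishes nearby. If no other point has $u_l=0$, then nearby $A=0$ and $|M_{ji}|\lesssim B^a\to0$. ∎

Let $\omega_k$ be the maximum of $1/\max(\rho_j,\rho_0)$ over $|z_j-kb|\le b$, with $\omega_k=1$ if there is no such $j$.

**Lemma 2.** *For $n^{-1}\le x<1$, $\sup_v\#\{j:\rho_j\le x\}\prec1+x^\alpha/b$. Consequently $(\sum_k\omega_k^2)^{1/2}\prec b\Gamma$. If $\rho_0=b^{1/\alpha}n^{-\delta}$ with $\delta>0$ and $\gamma\tau+2\delta<1/2$, then, for any given $v_0$, with probability tending to one $\tilde M_v=M_v$ for all $\|v-v_0\|\le n^{-1/2+\delta}$.*

**Proof.** Suppose $\rho_j\le x$ at some $v$ with $\|v-v_0\|\log n=o(bx)$. Then $s_{2j}<1$. By (A.4), at $v_0$ the point $z_j$ lies in some $I_k$ with $m_k\le2\log^2n$. Moreover, at $v_0$ there are $i,l$ with
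$$|u_{ji}|\le(2x)^{1/(2\kappa)},\qquad \mathrm{dist}(u_{jl},\{-1,0,1\})\le(2x)^{1/(a\kappa)}.$$
The expected number of such triples $(j,i,l)$ is at most $\Lambda=Cx^\alpha b^{-1}\log^7n$. Taking $x=\rho_0$ proves the last claim.

By independence, $r$ disjoint triples occur with probability at most $\Lambda^r/r!$, as in Erdős and Tetali (1990). Each triple meets $O_\prec(1)$ others, so the number of triples is $O_\prec(1+\Lambda)$. A net of points $v_0$ with mesh $n^{-2}$ gives the first claim. Summing $x^{-2}(1+x^\alpha/b)$ over dyadic $x\ge\rho_0$, and using $\alpha\le2$, gives the second. ∎

For a signed measure $\nu$, let $V_k(\nu)^2$ be the supremum of $\sum_J\nu(J)^2$ over finite families of disjoint intervals $J\subset I_k$. Let $g$ be a polynomial of degree at most two with bounded coefficients, and let $\nu$ be $\sum_ig(G_i)\delta_{z_i}$ minus its expectation. Then
$$V_k(\nu)\prec m_k^{1/2}.\tag{A.5}$$
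Indeed, Bernstein's inequality gives $|\nu(J)|\prec1+\{nP(z_1\in J)\}^{1/2}$ simultaneously in $J$. If $J$ contains no sample point, then also $|\nu(J)|\prec nP(z_1\in J)$. Thus $\nu(J)^2\prec\#\{i:z_i\in J\}+nP(z_1\in J)$, and this bound is additive.

Write $\|\phi\|_{BV}$ for the sum of the supremum norm and the total variation.

**Lemma 3.** *If one of $\nu,\nu'$ consists of at most $n$ atoms, then*
$$\Big|\iint_{I_k^2}\phi(t)\psi(t'-t)\,d\nu(t)\,d\nu'(t')\Big|\le C\log n\,\|\phi\|_{BV}\|\psi\|_{BV}V_k(\nu)V_k(\nu').$$
*For any $\nu$, $|\int_{I_k}\phi\,d\nu|\le C\|\phi\|_{BV}V_k(\nu)$.*

**Proof.** A function of bounded variation is a signed mixture of indicators of half-lines, with total mass at most $C$ times its norm. This proves the second claim. Restricting a measure to an interval does not increase $V_k$, so for the first claim we may take $\phi=1$ and $\psi$ the indicator of a half-line.

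Ordering the atoms, the integral becomes $\sum_{i\le j}x_jy_i$. Here the $x_j$ are the masses of the atoms, and the $y_i$ are the masses of consecutive intervals under the other measure. As in the Rademacher–Menshov argument, split $\{i\le j\}$ dyadically into $O(\log n)$ families of rectangles, each family having disjoint row ranges and disjoint column ranges. Apply the Cauchy–Schwarz inequality to each family. ∎

We use two kinds of vectors. A *moving* vector is $y=E_v\ell$ with $\ell\in\mathbb R^p$ bounded and deterministic, and for it we put $[y]_k=1$. A *frozen* vector is any random $y\in\mathbb R^n$ that is held fixed when $v$ varies, and for it we put
$$[y]_k=m_k^{-1/2}\max_wV_k\Big(\sum_iw_iy_i\delta_{z_i}\Big),$$
where $w$ ranges over $\mathbf 1$ and the columns of $\mathbf G$. Let $[y]^2=\sum_k[y]_k^2$. A moving vector has $[y]\prec b^{-1/2}$. By the Cauchy–Schwarz inequality, a frozen one has $[y]\prec\|y\|$ and $|w^\top y|\prec\sqrt n\,[y]$.

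**Lemma 4.** *Fix $v$, and let each of $x,y$ be moving or frozen. Then $\|\tilde S_vy\|\prec[y]$ and $|x^\top\tilde S_vy|\prec[x][y]$. If the frozen vectors among $x,y$ satisfy $[\,\cdot\,]\prec1$, then $\|H_vy\|\prec1$ and*
$$\big\|\nabla_v\{x^\top(\tilde M_v^\top\tilde M_v-I+H_v)y\}\big\|\prec\Gamma .$$

**Proof.** All derivatives below exist almost surely, because $z$ has a density.

Consider first $H_v$, and let $z_c$ be the centered $z$. The quantities $\mathbf 1^\top y$ and $z_c^\top y$, and their gradients, are $O_\prec(\sqrt n)$. For a moving vector this follows from $z_c^\top y=nv^\top(\hat\Omega-I)P_v\ell$. For a frozen one it follows from $[y]\prec1$. Hence $\|H_vy\|\prec1$ and $\|\nabla_v(x^\top H_vy)\|\prec1$.

Next, $\tilde M^\top\tilde M-I=\tilde S^\top\tilde S-\tilde S-\tilde S^\top$. Use the partition of unity $\eta_k(t)=(1-|t/b-k|)_+$, and let $F_k(x,y)$ be either of
$$\sum_j\eta_k(z_j)x_j(\tilde Sy)_j,\qquad\sum_j\eta_k(z_j)(\tilde Sx)_j(\tilde Sy)_j .$$
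Let $\partial_h$ be the derivative in a unit direction $h\perp v$, and put $w=\mathbf Gh$. Let $\partial_0$ be the derivative with respect to $\log b$, applied to $\tilde S$ only. We claim that
$$|F_k|\prec[x]_k[y]_k,\qquad|\partial_0F_k|+b|\partial_hF_k|\prec\omega_k[x]_k[y]_k.\tag{A.6}$$

For sparse $k$, only $O_\prec(1)$ points are involved, and they satisfy $|y_i|+|\partial_hy_i|\prec[y]_k$. So (A.6) follows from Lemma 1.

For dense $k$, the relevant rows of $\tilde S$ and $S$ agree. With $\nu_y=\sum_iy_i\delta_{z_i}$,
$$(Sy)_j=\sum_{l=0,1}\phi_l(z_j)\int\psi_l\Big(\frac{t-z_j}b\Big)d\nu_y(t),\qquad(\phi_0,\phi_1)=\frac{(s_2,-s_1)}{s_0s_2-s_1^2}.$$
Since $a\ge1$, the functions $\psi_l$ and $\psi_l'$ have bounded variation. By (A.4), on $|t-kb|\le b$ the functions $\phi_l$, $b\phi_l'$, $b\partial_h\phi_l$ and $\partial_0\phi_l$ therefore have $BV$ norm $O_\prec(1/m_k)$.

For a Lipschitz $\phi$ with compact support that is differentiable at the $z_i$,
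$$\partial_h\int\phi\,d\nu_y=\int\phi\,d\nu_y^0+\int\phi'\,d\nu_y^1,\qquad\nu_y^0=\sum_i(\partial_hy_i)\delta_{z_i},\quad\nu_y^1=\sum_iw_iy_i\delta_{z_i}.\tag{A.7}$$
If $y=E_v\ell$, then
$$\partial_hy=-\{(v^\top\ell)w+(h^\top\ell)z\}/\|v\|^2.\tag{A.8}$$
In this case $E\nu_y^0$ and $E\nu_y^1$ have densities $n(h^\top\ell)f'$ and $n(h^\top\ell)f$. Since $\int(\phi f)'=0$, both measures may be centered without changing (A.7). Thus, by (A.5) for moving vectors and by definition for frozen ones, each of $\nu_y,\nu_y^0,\nu_y^1$ has $V_k\prec m_k^{1/2}[y]_k$.

The second part of Lemma 3 now bounds $(Sy)_j$, $\partial_0(Sy)_j$ and $b\partial_h(Sy)_j$ by $O_\prec(m_k^{-1/2}[y]_k)$. This proves (A.6) for the second form. The first form equals
$$\sum_{l=0,1}\iint\eta_k(t)\phi_l(t)\psi_l\Big(\frac{t'-t}b\Big)\,d\nu_x(t)\,d\nu_y(t').$$
Differentiate it by the product rule and (A.7). In each term at least one measure is left unchanged, and so is atomic. The first part of Lemma 3 completes the proof of (A.6).

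Summing (A.6) over $k$ gives the first two assertions. Moving $v$ along itself leaves $E_v$ fixed and amounts to changing $b$. That derivative is therefore $O_\prec(\sum_k\omega_k)=O_\prec(\Gamma)$. If $y$ is frozen, Lemma 2 gives
$$\sum_k|\partial_hF_k|\prec b^{-1}\Big(\sum_k\omega_k^2\Big)^{1/2}[y]\prec\Gamma,$$
and likewise if $x$ is frozen.

Finally, let both vectors be moving. Since $w=E_vh$, the terms of $\partial_hF_k$ that come from the multiples of $w$ in (A.8) are $O_\prec(1)$, and their sum is $O_\prec(1/b)$. The remainder $\zeta_k$ is an odd function of $E_v$, and involves only rows with $z_i\in I_k$. Given $z$, the $\zeta_k$ in one residue class modulo 7 are thus independent and symmetric. Hoeffding's inequality for random signs gives $|\sum_k\zeta_k|\prec(\sum_k\zeta_k^2)^{1/2}\prec\Gamma$. ∎

We turn to the errors inherited from earlier components. Let $e_1,\dots,e_p$ be the coordinate vectors, and let $\mathcal B_l$ be the ball of radius $n^{-1/4}$ around $L\theta_l=\lambda_l^{1/2}e_l$. For $v_l\in\mathcal B_l$ write
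$$W_d=\tilde M_{v_d}\cdots\tilde M_{v_1}\mathbf G=\mathbf G\Pi_d+N_d,\qquad\Pi_d=P_{v_d}\cdots P_{v_1},$$
with $W_0=\mathbf G$ and $N_0=0$.

**Lemma 5.** *Fix $v_l\in\mathcal B_l$ for $l\le d$. The entries of $W_d$ are $O_\prec(1)$, and $\|N_d\|\prec b^{-1/2}$. At $v=v_d$, each column $y$ of $N_{d-1}$, taken as frozen, has $[y]\prec1$. With $\mathbf G_c$ the centered $\mathbf G$,*
$$\|\mathbf G_c^\top\{W_d-(I-H_{v_d})W_{d-1}\}\|\prec\sqrt n\,b^2+b^{-1}.\tag{A.9}$$

**Proof.** By (A.4) and Lemma 1, simultaneously in $v$,
$$|S_{ji}|+|\tilde S_{ji}|\prec m_k^{-1}1(|z_i-z_j|<b)\qquad\text{when }|z_j-kb|\le b.\tag{A.10}$$
The absolute row sums are therefore $O_\prec(1)$, which bounds the entries of $W_d$. Also
$$N_l=N_{l-1}-\tilde S_{v_l}E_{v_l}\Pi_{l-1}-\tilde S_{v_l}N_{l-1},$$
so Lemma 4 gives $\|N_d\|\prec b^{-1/2}$.

We prove the bound on $[y]$ by induction on $d$. For $l<d$, the induction hypothesis and Lemma 4 give $\|\tilde S_{v_l}N_{l-1}\|\prec1$. It therefore suffices to treat $y=\tilde S'e$, where $\tilde S'=\tilde S_{v_l}$ and $e$ is a column of $E_{v_l}$. Primes refer to $v_l$, and unprimed quantities to $v_d$.

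Fix an interval $J$ and put $x_j=w_j1(z_j\in J)$, with $w$ as in the definition of $[y]_k$. We use the standard decoupling device (Vershynin (2018, Section 6.1)). The sum $\sum_{j\ne i}x_j\tilde S'_{ji}e_i$ is four times the average, over subsets $\mathcal A$ of $\{1,\dots,n\}$, of $\sum_{j\in\mathcal A,i\notin\mathcal A}x_j\tilde S'_{ji}e_i$. Given $z'$ and the rows in $\mathcal A$, the last sum is centered normal, with variance at most $\sigma^2=\sum_i(\sum_j|x_j\tilde S'_{ji}|)^2$. By Jensen's inequality, the off-diagonal sum divided by $\sigma$ has bounded moments of every order.

Adding the diagonal and using (A.10),
$$(x^\top y)^2\prec\sum_{k'}\frac{n_{Jk'}^2}{m'_{k'}}+\Big(\sum_{k'}\frac{n_{Jk'}}{m'_{k'}}\Big)^2,\qquad n_{Jk'}=\#\{j:z_j\in J,\ z'_j\in I_{k'}\}.$$
This holds simultaneously in $J$, because a grid of mesh $n^{-D-2}$ separates the $z_i$ with probability $1-O(n^{-D})$. The right side is superadditive in $J$. Let $n_{kk'}$ be the count for $J=I_k$, and let $T_k=\sum_{k'}n_{kk'}/m'_{k'}$. Then
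$$[y]^2\prec\sum_{k,k'}\frac{n_{kk'}^2}{m_km'_{k'}}+\sum_k\frac{T_k^2}{m_k}.$$

The correlation of $z_1$ and $z_1'$ is $O(n^{-1/4})$, so $En_{kk'}\le Cm_km'_{k'}/n$ on our range of indices. Hence $n_{kk'}\prec1+m_km'_{k'}/n$. Both $T_k$ and $U=\sum_kT_k/m_k$ are sums of independent, bounded, nonnegative variables, with
$$ET_k\prec m_k/(nb)\le C,\qquad EU\prec1/(nb^2)\le C.$$
Thus $T_k\prec1$ and $U\prec1$, and $[y]^2\prec U+n^{-1}\sum_{k,k'}n_{kk'}\prec1$.

For (A.9), take $v=v_d$ and $Y=E_v\Pi_{d-1}+N_{d-1}$. The matrix in braces is $(H_v-\tilde S_v)Y$. Write $\mathbf G_c=E_v-\mathbf 1\bar G^\top+zv^\top/\|v\|^2$. By Lemma 4 and $\|\mathbf 1\bar G^\top\|\prec1$, the first two terms contribute $O_\prec(1/b)$. It remains to bound $z^\top(H_v-\tilde S_v)Y=(\tilde M_v^\top z)^\top Y$.

We show that, for a polynomial $\pi$ with bounded degree and coefficients,
$$(\tilde M_v^\top z)_i=b^2\pi(z_i)+O_\prec(b^3+m_k^{-1/2})\qquad(z_i\in I_k).\tag{A.11}$$
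If $m_k\le2\log^2n$, this follows from (A.10). Otherwise the neighboring indices are dense. By (A.5), $s_l(t)=nbf(t)\bar s_l(t)+O_\prec(m_k^{1/2})$ there, where
$$\bar s_l(t)=\int\psi_l(u)\exp\{-(2but+b^2u^2)/(2\|v\|^2)\}\,du .$$
Substituting in (2.1), and applying (A.5) again to the sum over $j$,
$$\sum_jS_{ji}z_j=\int(z_i-bu)K(u)\,\frac{\bar s_2-u\bar s_1}{\bar s_0\bar s_2-\bar s_1^2}\Big|_{t=z_i-bu}\,du+O_\prec(m_k^{-1/2}).$$
The integral equals $z_i$ at $b=0$, and the substitution $u\to-u$ shows that it is even in $b$. Its Taylor coefficients in $b$ are polynomials in $z_i$, and its third derivative is bounded by a power of $\log n$. This proves (A.11).

Given $z$, the product of $\tilde M_v^\top z$ with $E_v$ is normal. It is therefore $O_\prec(\|\tilde M_v^\top z\|)=O_\prec(\sqrt nb^2+b^{-1/2})$. For a column $y$ of $N_{d-1}$, Lemma 3 gives $|\sum_i\pi(z_i)y_i|\prec\sqrt n[y]\prec\sqrt n$. The remainder in (A.11) contributes $O_\prec\{(\sqrt nb^3+b^{-1/2})\|y\|\}$. Together these give (A.9). ∎

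Put $D(v)=W_{d-1}^\top(M_v^\top M_v-I+H_v)W_{d-1}$, and define $\tilde D(v)$ with $\tilde M_v$ in place of $M_v$.

**Lemma 6.** *Simultaneously in $v_l\in\mathcal B_l$ for $l<d$, and in $v$ and $v'$,*
$$\|D(v)\|\prec b^{-1},\qquad\|D(v)-\tilde D(v)\|\prec\Upsilon,$$
$$\|\tilde D(v)-\tilde D(v')\|\prec\Gamma\|v-v'\|+n^{-2}\qquad(v,v'\in\mathcal B_d).$$
*The bound* (A.9) *also holds simultaneously in $v_1,\dots,v_d$.*

**Proof.** First fix all the vectors. In $\tilde D(v)$ we may replace $W_{d-1}$ by $E_v\Pi_{d-1}+N_{d-1}$. Lemmas 4 and 5 give $\|\tilde D(v)\|\prec1/b$ for every $v$, and $\|\nabla\tilde D(v)\|\prec\Gamma$ for $v\in\mathcal B_d$.

By Lemma 1 the gradient is at most $n^C(1+\max_i\|G_i\|)^C$. Its $L^q$ norm is therefore $O(n^\epsilon\Gamma)$ for all $q$ and $\epsilon$. Integration along the segment, with the Minkowski and Markov inequalities, gives $\|\tilde D(v)-\tilde D(v')\|\prec\Gamma\|v-v'\|$.

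The matrices $W_l$ and $\tilde D$ are Lipschitz in all the vectors, with constant $n^C$. A net of polynomial size thus makes these bounds, (A.9), and the bound on the entries of $W_{d-1}$ simultaneous.

Finally, $M_vW_{d-1}$ and $\tilde M_vW_{d-1}$ differ in $O_\prec(\Upsilon)$ rows by Lemma 2, and their entries are $O_\prec(1)$ by (A.10). Since $\Upsilon\le2/b$, all the claims follow. ∎

**Proof of Theorem 2.** Take $\rho_0=b^{1/\alpha}n^{-\delta}$, where $\delta>0$ and $\gamma\tau+2\delta<1/2$. Then $\Upsilon\asymp1$ and $\Gamma\asymp b^{-\gamma}n^\delta$. Put $\Delta_1=\Gamma/n$, and $\Delta_d=\Gamma/n+n^{-1/2}b^2$ for $d\ge2$. These are smaller than $n^{-1/2}$ by a power of $n$. We prove by induction that
$$e:=\|\hat\beta_d-\hat\theta_d\|=O_p(n^\epsilon\Delta_d)\qquad\text{for every }\epsilon>0.$$

Suppose this holds for all $l<d$. Then $v_l=L_n\hat\beta_l$ is within $O_p(n^{-1/2})$ of $L\theta_l$. By Lemma 2, with probability tending to one, $R_l=W_lL_n$ for $1\le l<d$. By (A.9),
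$$Q_l=\Big(I-\frac{\hat\Sigma\hat\beta_l\hat\beta_l^\top}{\hat\beta_l^\top\hat\Sigma\hat\beta_l}\Big)Q_{l-1}+O_p(n^\epsilon\Delta_d)\qquad(l<d).$$
Since $Q_0=\hat\Sigma$, it follows that $\|Q_{d-1}-Q^0_{d-1}\|=O_p(n^\epsilon\Delta_d)$. The function $\Phi(\cdot,Q_{d-1})-\Phi(\cdot,Q^0_{d-1})$ has a Lipschitz constant of the same order.

Compare the criterion at $\hat\beta_d$ and at $\hat\theta_d$. By (A.1) and (A.2),
$$ce^2\le O_p(n^\epsilon\Delta_d)\,e+Cn^{-1}\|D(L_n\hat\beta_d)-D(L_n\hat\theta_d)\|.$$
We apply this inequality three times.

1. The first bound of Lemma 6 gives $e=O_p\{n^\epsilon(nb)^{-1/2}\}=o_p(n^{-1/4})$ for small $\epsilon$. Both arguments of $D$ therefore lie in $\mathcal B_d$ with probability tending to one.
2. The other two bounds give $e^2=O_p(n^\epsilon)(\Delta_de+n^{-1})$, so $e=O_p(n^{-1/2+\epsilon})$.
3. By Lemma 2, $D=\tilde D$ at both arguments with probability tending to one. Hence $e^2=O_p(n^\epsilon)(\Delta_de+n^{-3})$.

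The last relation completes the induction. As $\delta$ is arbitrarily small, the theorem follows. ∎

For the lower bounds let $d=1$, so that $W_{d-1}=\mathbf G$. Multiplying $L_n$ and $b$ by a common constant, assume $\lambda_1=1$. Take $\hat\theta_1^\top\theta_1\ge0$. Write $x\ll y$ if $x/y=O(n^{-c})$ for some $c>0$.

Let $\varphi$ be the standard normal density, and let $x_0>0$ solve $nb\varphi(x_0)=1$. Put $\mathcal T=\{i:G_{i1}>x_0-1\}$. Since $x_0\asymp\sqrt{\log n}$, we have $T:=|\mathcal T|=\{1+o(1)\}ET=b^{-1}n^{o(1)}$. Let $\mathcal F$ be generated by $\mathcal T$ and the rows outside $\mathcal T$.

Let $\tilde\Omega$, $\tilde L$ and $\tilde v$ be $\hat\Omega$, $L_n$ and $L_n\hat\theta_1$ computed after replacing the rows in $\mathcal T$ by zero. They are $\mathcal F$-measurable, and $\|\hat\Omega-\tilde\Omega\|\prec1/(nb)$. Let $O_t$ be the rotation by the angle $t$ in the $(e_1,e_2)$ plane, and put
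$$Z_t=\mathrm{tr}\{\tilde L^\top D(O_t\tilde v)\tilde L\}.$$

**Lemma 7.** *Let $s$ and $\ell$ be positive sequences with $(nb)^{-1}\ll s\ll\ell$ and $b^\gamma\ll\ell\ll b$. Let $t\ne t'$ be fixed integer multiples of $s$. If $\eta\ll(s/\ell)(\ell/b^\gamma)^{\alpha/2}$, then $P(|Z_{t'}-Z_t|\le\eta)\to0$.*

**Proof.** We may assume $\eta\ge s/\ell$. Put $v=O_t\tilde v$ and $v'=O_{t'}\tilde v$. The matrix $n^{-1}\mathbf G^\top(I-H_v)\mathbf G$ is a smooth function of $(\hat\Omega,v)$. Its contribution to $Z_{t'}-Z_t$ is thus $\mathcal F$-measurable up to $O_\prec(s/b)$, and $s/b\ll\eta$. It suffices to show that, given $\mathcal F$,
$$Z=\|M_{v'}\mathbf G\tilde L\|^2-\|M_v\mathbf G\tilde L\|^2$$
falls in any given interval of length $4\eta$ with probability $o_p(1)$.

Condition on $\mathcal F$. We may assume that $v=e_1+O(n^{-c})$ and $v'=v+\sigma h$, where $\sigma\asymp s$ and $h=\pm e_2+O(n^{-c})$ is a unit vector. Describe a row $g$ by the coordinates $z=g^\top v$, $w=g^\top h$ and $g_3,\dots,g_p$. Put
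$$\varepsilon_1=(\ell/b)^{1/(2\kappa)},\qquad\varepsilon_2=(\ell/b)^{1/(a\kappa)}.$$
Then $\varepsilon_1^2=\varepsilon_2^a$, $\min(\varepsilon_1,\varepsilon_2)=\ell/b$ and $\varepsilon_1\varepsilon_2=(\ell/b)^\alpha$.

For $1\le k\le1/(10b)$ let $x_k=x_0+10kb$. Call the cell $\{|z-x_k|\le4b\}$ *active* if it contains exactly three rows of $\mathcal T$, and they can be labeled so that

- $z_2\in[x_k,x_k+b]$, $z_1=z_2-Ab$ and $z_3=z_2+(1-B)b$, with $A\in[\varepsilon_1,2\varepsilon_1]$ and $B\in[\varepsilon_2,2\varepsilon_2]$;
- their coordinates $g_3,\dots,g_p$ lie in $[-1,1]$;
- either $w_i\in[2i-1,2i]$ for $i=1,2,3$ (type $+$), or $-w_i\in[2i-1,2i]$ for $i=1,2,3$ (type $-$).

The rows in $\mathcal T$ are independent. Their density is $\{1+o(1)\}n/T$ times the standard normal density, on $g_1>x_0-1$. A row falls in cell $k$ with probability $q_k=O(1/T)$, and $nb\varphi(x_k)=n^{-o(1)}$. If $p_k$ is the probability that three given rows form an active configuration, cell $k$ is active with probability
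$$\pi_k=\binom T3p_k(1-q_k)^{T-3}\ge n^{-o(1)}\varepsilon_1\varepsilon_2 .$$
Two cells are both active with probability
$$\binom T3\binom{T-3}3p_kp_{k'}(1-q_k-q_{k'})^{T-6}=\{1+o(1)\}\pi_k\pi_{k'}.$$
By Chebyshev's inequality, with probability tending to one the number $m$ of active cells is at least $n^{-o(1)}b^{-1}(\ell/b)^\alpha=n^{-o(1)}(\ell/b^\gamma)^\alpha$.

Condition further on the active cells, on the indices of their rows, and on all the other rows, which we may assume have norm at most $\log n$. The triples are then independent, and each type has probability $1/2+o(1)$. Rows outside $\mathcal T$ have $z\le x_0-1+o(1)$, and $s\log n=o(b)$. So along the segment from $v$ to $v'$, each triple stays more than $b$ from all other points. Hence $Z$ is a constant plus $m$ independent contributions.

Consider one triple, with rows $g_{(1)},g_{(2)},g_{(3)}$. The vector $(c_1,c_2,c_3)=(1-B,\,B-A-1,\,A)$ annihilates $\mathbf 1$ and $z$. In a straight-line fit to three responses $Y_l$ with weights $\varpi_l$, the $i$th residual is
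$$\frac{c_i}{\varpi_i}\cdot\frac{\sum_lc_lY_l}{\sum_lc_l^2/\varpi_l}.$$
Put $K_0=K(A)$, $K_1=K(1-B+A)$, $K_2=K(1-B)$ and $y_j=K_j/A^2$. The residual sum of squares of the triple is $\|\tilde L^\top\sum_ic_ig_{(i)}\|^2$ times
$$\Big\{\frac{c_1y_1}{1+y_1(c_1^2+c_2^2/K_0)}\Big\}^2+\Big\{\frac{c_2y_2}{1+y_2(c_1^2/K_0+c_2^2)}\Big\}^2+\Big\{\frac{AK_1K_2}{c_1^2K_2+c_2^2K_1+A^2K_1K_2}\Big\}^2 .$$
This remains valid when $K_1=0$. The first factor is bounded above and below, because the three rows are within a bounded distance of each other and $|\sum_ic_iw_i|\ge1-o(1)$.

Since $s\ll\ell$, $A$ and $B$ change by factors $1+o(1)$ along the segment. Thus $0\le y_1\le y_2\asymp1$ throughout. The displayed expression is nondecreasing in $y_1$, and its derivative in $y_2$ is bounded below by a positive constant. All other dependence on $(A,B)$, including that of the first factor and the third term, is Lipschitz with a bounded constant. It contributes $O(1/b)=o(1/\ell)$ to the derivative in the direction $h$.

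For type $+$ we have $\partial_hA\ge1/b$ and $\partial_hB\le-1/b$. Then $y_1$ is nonincreasing, and
$$\partial_hy_2\le-c(A^{-1}+B^{-1})/b\le-c/\ell .$$
The contribution to $Z$ is therefore at most $-cs/\ell$. For type $-$ the signs are reversed, and the contribution is at least $cs/\ell$.

We now use the Kolmogorov–Rogozin inequality (Rogozin (1961)). Suppose each of $m$ independent variables gives probability at most $1-c$ to every interval of a given length. Then their sum gives probability at most $C(cm)^{-1/2}$ to every interval of that length. Covering an interval of length $4\eta$ by intervals of length $cs/\ell$, we obtain the bound $C\eta\ell/(s\sqrt m)\to0$. ∎

**Proof of Theorem 3.** Let $s$ and $\ell$ be as in Lemma 7, with $s\ll n^{-1/4}$, and let $r$ satisfy
$$s^2+sn^{-1/2}+(nb)^{-1}\ll r\le s.\tag{A.12}$$
The matrix $\mathbf GO_t$ has the same distribution as $\mathbf G$. Let $L_t$ and $\hat\theta^t$ be $L_n$ and $\hat\theta_1$ for this sample. Let $\mathcal E_t$ be the event that one of its first-stage minimizers lies within $r$ of $\hat\theta^t$. All the $\mathcal E_t$ have the same probability. We show that they are asymptotically disjoint for distinct fixed multiples $t,t'$ of $s$.

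We have $\|O_t^\top\hat\Omega O_t-\tilde\Omega\|\prec sn^{-1/2}+(nb)^{-1}$. Hence $L_t-\tilde L$ and $L_t\hat\theta^t-\tilde v$ are $O_\prec(r)$. The criterion of the rotated sample is its linear criterion, which is minimized at $\hat\theta^t$, plus
$$\mathrm{tr}\{L_t^\top O_t^\top D(O_tL_t\beta)O_tL_t\}=\mathrm{tr}\{\tilde L^\top D(O_tL_t\beta)\tilde L\}+O_\prec(s/b).$$
On $\mathcal E_t$, a minimizer $\beta$ satisfies $O_tL_t\beta=O_t\tilde v+O_\prec(r)$.

Compare it with the unit vector $\beta'$ in the direction of $L_t^{-1}O_{t'-t}L_t\hat\theta^t$. The derivative of $\|L^{-1}O_uL\theta_1\|$ at $u=0$ is zero, so the normalizing factor is $1+O_\prec(s^2+sn^{-1/2})$. Thus $O_tL_t\beta'=O_{t'}\tilde v+O_\prec(r)$. By (A.2), the linear criterion at $\beta'$ exceeds its minimum by $O_\prec(ns^2)$.

Lemma 6 now bounds $Z_t-Z_{t'}$ from above on $\mathcal E_t$. Exchanging $t$ and $t'$, we find that on $\mathcal E_t\cap\mathcal E_{t'}$,
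$$|Z_t-Z_{t'}|\prec ns^2+s/b+\Gamma r+\Upsilon .\tag{A.13}$$
The term $\Upsilon$ is absent on the event that $M_v=\tilde M_v$ at all the vectors involved. It remains to choose the parameters. Below, $\delta>0$ is sufficiently small.

For (a), take
$$s=n^{-1-2\delta}b^{-\gamma},\qquad r=sn^{-3\delta},\qquad\ell=b^\gamma n^\delta,\qquad\rho_0=b^{1/\alpha}n^{-\delta}.$$
Since $\gamma>1$ and $0<\gamma\tau<1/2$, the conditions on $s$, $\ell$ and $r$ hold. All the vectors involved are within $O_\prec(n^{-1/2})$ of $e_1$, so Lemma 2 removes $\Upsilon$ with probability tending to one. The other terms in (A.13) are $O(sb^{-\gamma}n^{-2\delta})\ll s/\ell$.

For (b), put $\Xi=n^{-1/2}b^{-\gamma}\gg1$ and take
$$\ell=n^{-1/2}\Xi^{\alpha/(4-\alpha)},\qquad s=\ell n^{-\delta},\qquad r=n^{-1/2+\delta},\qquad\rho_0=b^{1/\alpha}\Xi^{2/(2+\alpha)}.$$
Then $(\ell/b^\gamma)^{\alpha/2}=n\ell^2=\Xi^{2\alpha/(4-\alpha)}$. Also $(\ell/b)^{2-\alpha/2}=n^{-1}b^{-5/2}\ll1$, because $\tau<2/5$. Hence $b^\gamma\ll\ell\ll b\ll n^{-1/4}$, $\rho_0\le\ell/b$, and (A.12) holds. In (A.13), $s/b\le1$ and
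$$ns^2=n^{-2\delta}\Xi^{2\alpha/(4-\alpha)},\qquad\Gamma r+\Upsilon=O(n^\delta\Xi^{2\alpha/(2+\alpha)}).$$
Since $\alpha>1$, we have $2+\alpha>4-\alpha$. Every term is therefore $\ll n^{-\delta}\Xi^{2\alpha/(4-\alpha)}=(s/\ell)(\ell/b^\gamma)^{\alpha/2}$.

In both cases Lemma 7 gives $P(\mathcal E_t\cap\mathcal E_{t'})\to0$. Bonferroni's inequality for $\mathcal E_s,\dots,\mathcal E_{Js}$ gives $\limsup P(\mathcal E_0)\le1/J$ for every integer $J$. Thus $P(\|\hat\beta_1-\hat\theta_1\|\le r)\to0$.

This proves (b), since $\hat\theta_1$ is root-$n$ consistent. In (a), $r=n^{-1-5\delta}b^{-\gamma}$ with $\delta$ arbitrarily small, and Theorem 2 supplies the matching upper bound. ∎
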